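# Convex, or as Hard as Noisy Parity: Training Optimal Pointwise Forecasts for a Class of Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pointwise forecasts for stochastic programs with complete recourse in which only the right-hand side is random and every entry of it may be forecast. Homem-de-Mello, Valencia, Lagos, and Lagos showed that one scenario solves such a two-stage problem. They proposed to learn that scenario with a bilevel program and left its efficient solution open.

We prove a dichotomy for two-stage linear models whose one-scenario problems have unique first-stage solutions. Either the realized cost is convex in the forecast, and training affine forecasts is a linear program, or learning a near-optimal policy is at least as hard as learning parity with noise. The hardness holds even if an affine forecast of bounded norm is exactly optimal and the learner may return any policy. Every such model with a bounded first-stage set and a nonconstant solution map is of the second kind.

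We also construct a loss that bounds the cost of rolling-horizon planning on every sample path, and whose infimal expectation is the optimal value of the stochastic program. This holds for any number of stages, any dependence in the data, and integer variables. With a convex first stage and continuous recourse the loss is convex. It then learns a canonical optimal forecast from $O(\varepsilon^{-2})$ sample paths, to regret $\varepsilon$, whenever that forecast lies in a given bounded linear class. For the two-stage linear models above, it matches all bounded affine forecasts of a bounded $d$-dimensional context in time $d\,2^{O(1/\varepsilon)}$.

## 1 Introduction

Many planning systems handle uncertainty by solving a deterministic model with a forecast in place of the random data. A growing literature trains that forecast on the cost of the decisions it produces. In the two-stage setting, the problem for a context $x$ is

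$$\min_{z\in Z}\ \mathbb E[G(z,h)\mid X=x],\qquad G(z,h):=f(z)+\varphi(h-Tz), \tag{1}$$

where $\varphi(r):=\min\{q^\top y: Wy=r,\ y\ge0\}$, the vector $h\in\mathbb R^m$ is random, and $T,W,q$ are fixed. Given a forecast $b\in\mathbb R^m$, a deterministic *solver* returns $z_D(b)\in\operatorname{argmin}_{z\in Z}G(z,b)$. The *realized cost* is $J(b,h):=G(z_D(b),h)$. A forecast function $\Psi(\theta,x)$ is trained by the bilevel program

$$\min_{\theta\in\Theta}\ \frac1N\sum_{i=1}^N J\big(\Psi(\theta,x_i),h_i\big), \tag{2}$$

as in Muñoz, Pineda, and Morales (2022) and Dias-Garcia et al. (2024).

Homem-de-Mello et al. (2024) gave this method a foundation. They showed that (1) has an *optimal scenario*, that is, a forecast $b$ for which $z_D(b)$ solves (1). For linear models, their Theorem 4 says that global solutions of (2) are asymptotically near-optimal if the class $\Psi$ approximates an optimal scenario in every context. Their experiments solve (2) heuristically, and they list efficient algorithms as an open problem.

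For uncertain objective coefficients, Elmachtoub and Grigas (2022) give a convex surrogate that is consistent under conditions on the distribution. For right-hand sides, training methods are proposed by Estes and Richard (2023) and Forner, Ahn, and Gangammanavar (2026). We know of no earlier convex loss that is consistent for all models (1) and all distributions. Bengio et al. (2020) learn single scenarios for integer programs heuristically, and Powell and Ghadimi (2022) tune multistage deterministic models by stochastic search.

Our main result determines when the guarantee of Homem-de-Mello et al. can be obtained efficiently. Consider a two-stage linear model with complete recourse and unique solver output. Say that its solver *saturates* if it is constant on some segment of forecasts but not on the line through that segment. We prove that *without saturation, training affine forecasts is a linear program, and with saturation, learning is at least as hard as learning parity with noise, even when an affine forecast is exactly optimal.*

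The difficulty lies in which optimal scenario one tries to learn. We show that the scenario $Tz^*$, for $z^*$ optimal in (1), minimizes the expectation of

$$\ell(b,h)=\min_{z\in Z}G(z,b)+\varphi(h-b). \tag{3}$$

This is the planned cost plus the cost of correcting the forecast error. It is convex in $b$ when $f$ and $Z$ are convex, and the regret of any forecast is at most its excess expected loss. The construction extends to any number of stages. Thus a deterministic rolling-horizon model with suitable forecasts is exactly optimal for multistage programs with complete recourse and random right-hand sides, whenever an optimal policy exists.

Several ingredients are known.

- Subadditivity of value functions, and the bounds it yields, appear in Blair and Jeroslow (1977) and Birge and Wets (1989).
- Working with the variable $Tz$ is classical; see Ahmed, Tawarmalani, and Sahinidis (2004). When the plan always satisfies $Tz=b$, (3) is the familiar sum of day-ahead and balancing costs.
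- Our approximation scheme uses the kernel technique of Shalev-Shwartz, Shamir, and Sridharan (2011).
- Kalai et al. (2008) reduce noisy parity to learning with arbitrary label noise.

The closest hardness results concern Massart noise, under which the best predictor in the class is optimal in every context. Diakonikolas, Kane, Manurangsi, and Ren (2022) treat halfspaces under a lattice assumption. Diakonikolas, Kane, Ren, and Sun (2022) treat single neurons in the statistical query model. Our theorem classifies all the linear models described above, and its reduction starts from ordinary noisy parity.

As in the existence theorem of Homem-de-Mello et al., we allow every entry of $h$ to be forecast. If some entries must stay fixed, an optimal scenario need not exist (Schutte et al., 2025; Er and Liu, 2025).

Section 2 gives an example. Section 3 introduces the loss, and Section 4 uses it for training. Section 5 proves the dichotomy, and Section 6 concludes.

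## 2 A motivating example: the newsvendor model with nonnegative orders

Let the overage and underage costs both equal one, so that $G(z,h)=|h-z|$. If $Z=\mathbb R$, then $z_D(b)=b$, and (2) with affine forecasts is median regression.

Now let $Z=[0,\infty)$. Then $z_D(b)=[b]_+$ and $J(b,h)=|h-[b]_+|$, which is not convex in $b$ when $h>0$. Problem (2) becomes the censored regression estimator of Powell (1984). In a context whose optimal order is zero, every $b\le0$ is an optimal scenario. An affine forecast can therefore be optimal although the optimal order is not affine in the context. Section 5 shows that this freedom already makes learning as hard as noisy parity.

Here the loss (3) is $[-b]_++|h-b|$. It is convex, it is at least $J$, and it equals $J$ for $b\ge0$. Its expectation is therefore minimized at the optimal order, but in general not at the other optimal scenarios.

## 3 One-scenario optimality with many stages

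We allow $K\ge1$ recourse stages. The rows and the vector $y=(y_1,\dots,y_K)$ are split into $K$ blocks, and $W$ is block lower triangular. Let $Y$ be the nonnegative orthant, possibly with some coordinates restricted to integers.

Information is described by a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_K$. The context is $\mathcal F_0$-measurable, and block $t$ of $h$ is $\mathcal F_t$-measurable. A *policy* consists of an $\mathcal F_0$-measurable $z\in Z$ and a $y\in Y$ with each $y_t$ being $\mathcal F_t$-measurable, such that $Tz+Wy=h$. Let

$$v^*:=\inf\ \mathbb E[f(z)+q^\top y],$$

where the infimum is over policies. For now $f$ and $Z$ need not be convex.

Define the deterministic value functions

$$V_0(b):=\min\{f(z)+q^\top y:\ Tz+Wy=b,\ z\in Z,\ y\in Y\},$$

$$V_t(b):=\min\{q^\top y:\ Wy=b,\ y\in Y,\ y_1=\dots=y_{t-1}=0\},\qquad 1\le t\le K.$$

The domain of $V_0$ is $\mathbb R^m$. The domain of $V_t$ consists of the vectors that vanish in blocks $1,\dots,t-1$.

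**Assumption 1.** *These minima are finite and attained on their domains. Moreover, $V_0(h)$ is integrable and $v^*$ is finite.*

The first part includes complete recourse. Every policy costs at least $V_0(h)$, so its expected cost is well defined.

A *forecast* is a sequence $\mathbf b=(b^0,\dots,b^K)$ in which $b^t\in\mathbb R^m$ is $\mathcal F_t$-measurable and agrees with $h$ in blocks $1,\dots,t$. In particular $b^K=h$. It drives the following *rolling-horizon procedure*:

1. At time $0$, solve the problem defining $V_0(b^0)$ and implement $z$.
2. At time $t\ge1$, minimize $q^\top y$ subject to $Tz+Wy=b^t$ and $y\in Y$, with $z,y_1,\dots,y_{t-1}$ fixed. Implement $y_t$.

Ties are broken by any measurable rule. Let $C(\mathbf b)$ be the resulting cost, and define the loss

$$\ell(\mathbf b):=V_0(b^0)+\sum_{t=1}^K V_t(b^t-b^{t-1}). \tag{4}$$

It charges for the initial plan and for each revision of the forecast. For $K=1$ and continuous recourse, $C$ is the realized cost $J$, and (4) is (3).

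**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) For every forecast, the rolling-horizon procedure defines a policy, and $C(\mathbf b)\le\ell(\mathbf b)$ on every sample path.*

*(b) For every policy $(z,y)$, the **canonical forecast***

$$b^t:=Tz+W(y_1,\dots,y_t,0,\dots,0) \tag{5}$$

*satisfies $\ell(\mathbf b)\le f(z)+q^\top y$ on every sample path.*

*(c) We have $\inf_{\mathbf b}\mathbb E\,\ell(\mathbf b)=v^*$, and every forecast satisfies*

$$\mathbb E\,C(\mathbf b)-v^*\ \le\ \mathbb E\,\ell(\mathbf b)-\inf_{\mathbf b'}\mathbb E\,\ell(\mathbf b').$$

*The canonical forecast of an optimal policy makes the rolling-horizon procedure optimal.*

*(d) If $f$ and $Z$ are convex and there are no integer restrictions, then $\ell$ is convex.*

*Proof.* (a) Let $y^t$ be the full plan computed at time $t$, so that $Tz+Wy^t=b^t$. Suppose $y^{t-1}$ exists. By triangularity, the decisions already implemented satisfy the true constraints in blocks $1,\dots,t-1$. After subtracting their contribution, the problem at time $t$ is an instance of $V_t$, so it has a solution.

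The revision $b^t-b^{t-1}$ lies in the domain of $V_t$. Let $g$ attain $V_t(b^t-b^{t-1})$. Since $Y$ is closed under addition, $y^{t-1}+g$ is feasible at time $t$. Hence

$$q^\top y^t\le q^\top y^{t-1}+V_t(b^t-b^{t-1}).$$

Sum over $t$, and use $f(z)+q^\top y^0=V_0(b^0)$ and $C(\mathbf b)=f(z)+q^\top y^K$.

(b) The vector (5) is $\mathcal F_t$-measurable, and by triangularity it agrees with $h$ in blocks $1,\dots,t$. The pair $(z,0)$ shows that $V_0(b^0)\le f(z)$. The vector whose only nonzero block is $y_t$ shows that $V_t(b^t-b^{t-1})\le q_t^\top y_t$.

(c) Part (a) gives $v^*\le\mathbb E\,C(\mathbf b)\le\mathbb E\,\ell(\mathbf b)$. Part (b) gives $\inf\mathbb E\,\ell\le v^*$.

(d) Each $V_t$ is the value of a convex program as a function of its right-hand side. □

A fixed matrix $T$ matters here. Theorem 1 of Homem-de-Mello et al. (2024) is stated for random $T$, with $T^*=\mathbb E[T]$ in the optimal scenario, but it fails in that generality. Take $Z=\mathbb R$, $f(z)=(z-1)^2$, $\varphi=|\cdot|$, $h=0$, and $T=\pm1$ with equal probabilities. The optimum is $z=1/2$, whereas $T^*=0$ yields $z=1$. Their result for fixed $T$ is unaffected.

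### 3.1 How far outside the box?

The forecast (5) may be far from any plausible value of $h$. We now show that a bias proportional to the forecast error suffices.

Suppose the recourse is continuous. Let $\gamma$ be the largest $\ell_1$-norm of a column of $W$. Let $\kappa$ be the largest absolute entry of the inverse of a basis in the linear programs defining $V_1,\dots,V_K$. If $W$ is totally unimodular, then $\kappa=1$.

**Proposition 1.** *Suppose Assumption 1 holds, the recourse is continuous, and $\|h-\mu\|_1\le r$ for an $\mathcal F_0$-measurable $\mu$. Every forecast can be replaced by one whose loss is no larger on any sample path and which satisfies*

$$\|b^t-\mu\|_1\le r_t:=(1+2\kappa\gamma m)^{K-t}\,r\qquad\text{for all }t.$$

*Proof.* Let $y^{(t)}(b)$ be the lexicographically smallest solution of $V_t(b)$. It is a basic solution, and it is continuous and piecewise linear in $b$. Hence $\|y^{(t)}(b)-y^{(t)}(b')\|_\infty\le\kappa\|b-b'\|_1$.

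The claimed bound holds for $t=K$. Suppose it holds for $t$, and let $g=y^{(t)}(b^t-b^{t-1})$. Let $\bar g$ be the value of $y^{(t)}$ at $\mu-b^{t-1}$ with blocks $1,\dots,t-1$ set to zero. Then $\bar g$ is $\mathcal F_{t-1}$-measurable and $\|g-\bar g\|_\infty\le\kappa r_t$. So $g':=[\bar g-\kappa r_t\mathbf 1]_+$ satisfies

$$0\le g'\le g,\qquad \|g-g'\|_\infty\le2\kappa r_t.$$

Replace $b^{t-1}$ by $b^{t-1}+Wg'$, which leaves blocks $1,\dots,t-1$ unchanged. In (4), the term with $V_t$ falls by at least $q^\top g'$, and the term with $V_{t-1}$ rises by at most $q^\top g'$.

The new revision is $W(g-g')$. Since $g-g'$ has at most $m$ nonzero entries, this revision has $\ell_1$-norm at most $2\kappa\gamma m r_t$. The bound for $t-1$ follows. □

For $K=1$ the order $m$ is necessary. Take $f=0$, $Z=\mathbb R^m$, $T=I$ and $\varphi(r)=\sum_i(m[r_i]_++[-r_i]_+)$. Let $h$ be a uniformly random standard basis vector. Then $\|h\|_1=\kappa=\gamma=1$, and the only optimal scenario is $(1,\dots,1)$.

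## 4 Training optimal pointwise forecasts

Assume the convex case of Theorem 1(d). The functions $V_1,\dots,V_K$ are finite and polyhedral, so they have a common Euclidean Lipschitz constant $L$. The same constant works for $V_0(b)=\min_{z\in Z}\{f(z)+V_1(b-Tz)\}$.

Consider forecasts

$$b^t(\theta)=\mu^t+\Psi^t\theta\qquad(0\le t<K),\qquad\|\theta\|\le R.$$

Here $(\mu^t)$ is an integrable forecast, such as a statistical one. The feature matrix $\Psi^t$ is $\mathcal F_t$-measurable, vanishes in row blocks $1,\dots,t$, and has operator norm at most $M$.

On a sample path, let $u^t$ be a subgradient of $V_t$ at $b^t-b^{t-1}$, where $b^{-1}=0$. This is a vector of shadow prices, padded with zeros in the past blocks. Then

$$\Gamma(\theta):=\sum_{t=0}^{K-1}(\Psi^t)^\top(u^t-u^{t+1}) \tag{6}$$

is a subgradient of $\theta\mapsto\ell(\mathbf b(\theta))$. Computing it takes $K+1$ deterministic solves.

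**Theorem 2.** *Suppose Assumption 1 holds in this convex setting. Start at $\theta=0$ and take $N$ projected steps along $-\Gamma$, with step size $R/(2KLM\sqrt N)$ and a new independent sample path each time. The average $\bar\theta$ of the points at which $\Gamma$ was evaluated satisfies, on a new sample path,*

$$\mathbb E\,C(\mathbf b(\bar\theta))\ \le\ \min_{\|\theta\|\le R}\mathbb E\,\ell(\mathbf b(\theta))+\frac{2KLMR}{\sqrt N}. \tag{7}$$

*If some member of the class is within expected distance $\delta$ of the canonical forecast of a policy at every stage, the minimum in (7) is at most the expected cost of that policy plus $2KL\delta$.*

*Proof.* We have $\|\Gamma\|\le2KLM$. For a convex objective on a ball of radius $R$, with stochastic subgradients bounded by $D$, the averaged projected method has expected error at most $RD/\sqrt N$ (Nemirovski et al., 2009). Theorem 1(a) then gives (7). Each $b^t$ with $t<K$ occurs in two terms of (4), so the last claim follows from Theorem 1(b). □

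For $K=1$ and an optimal policy, this is the guarantee of Homem-de-Mello et al. for the scenario $Tz^*$, now with an efficient algorithm and a rate.

In general, the unobserved blocks of (5) depend linearly on the decisions that enter later constraints. Given the same features and a large enough $R$, the trained procedure therefore also matches the two-stage linear decision rules of Bodur and Luedtke (2022), up to the error in (7).

### 4.1 Approximating the best affine forecast

The rest of the paper concerns the following models.

**Assumption 2.** *There is one recourse stage, which is continuous. The first stage is linear, with $f(z)=c^\top z$ and $Z$ a polyhedron, and all model data are rational. The set $U:=\{u:W^\top u\le q\}$ is nonempty and bounded. For every $b\in\mathbb R^m$, the minimizer $z_D(b)$ exists and is unique.*

Then $\varphi(r)=\max_{u\in U}u^\top r$, and Assumption 1 holds whenever $h$ is integrable. Put

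$$\pi(b):=Tz_D(b),\qquad F(w):=\min\{c^\top z:z\in Z,\ Tz=w\}.$$

The function $F$ is proper, polyhedral and convex. The point $\pi(b)$ is the unique minimizer of $F(w)+\varphi(b-w)$.

**Lemma 1.** *Under Assumption 2:*

*(i) $z_D$ and $\pi$ are Lipschitz and piecewise affine, with finitely many pieces.*

*(ii) $z_D(b)=z_D(b')$ if and only if $\pi(b)=\pi(b')$.*

*(iii) If $w=\pi(b)$, then $\pi(w+\tau(b-w))=w$ for all $\tau\ge0$. In particular $\pi(w)=w$.*

*Proof.* By the optimality conditions of linear programming, the graph of $z_D$ is a finite union of polyhedra. A map on $\mathbb R^m$ with such a graph is continuous and piecewise affine, which gives (i).

If $\pi(b)=\pi(b')=w$, both decisions have first-stage cost $F(w)$. Both are then optimal for $b$, and uniqueness gives (ii).

Optimality of $w$ means that some $u$ lies in $\partial F(w)\cap\partial\varphi(b-w)$. By positive homogeneity, $u\in\partial\varphi(\tau(b-w))$ for every $\tau\ge0$. This gives (iii). □

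From now on the model is fixed, and constants may depend on it and on a norm bound $B$. Contexts lie in the unit ball of $\mathbb R^d$, and $h$ is integrable. An affine forecast is $\Psi(\theta,x)=\theta\binom1x$, and $\|\theta\|$ is the Frobenius norm.

A *learner* is a randomized algorithm that receives independent samples of $(X,h)$ and a new context, and returns a point of $Z$. It *matches affine forecasts within $\varepsilon$* if, for every distribution, its expected cost is at most

$$\min_{\|\theta\|\le B}\mathbb E\,J(\Psi(\theta,X),h)+\varepsilon.$$

Our upper bounds count arithmetic operations.

**Theorem 3.** *Under Assumption 2, for every $B$ and $\varepsilon\in(0,1)$, affine forecasts can be matched within $\varepsilon$ in time $d\,2^{O(1/\varepsilon)}$. The learner applies $z_D$ to a polynomial forecast trained with the loss (3).*

*Proof.* Let $\tilde x=(1,x)/\sqrt2$, and fix $\theta$ with $\|\theta\|\le B$ and rows $\theta_i$. Then $\Psi(\theta,x)=\sqrt2B\zeta$, where $\zeta_i=\langle\theta_i/B,\tilde x\rangle\in[-1,1]$.

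By Lemma 1(i) and Jackson's theorem, some vector polynomial $p$ of degree at most $D$ in each variable satisfies

$$\|p(\zeta)-\pi(\sqrt2B\zeta)\|=O(1/D)\qquad\text{on }[-1,1]^m.$$

Its tensor Chebyshev coefficients are $O(1)$. The coefficients of the $j$th Chebyshev polynomial have absolute sum at most $3^j$. So the monomial coefficients of $p$ have absolute sum $2^{O(D)}$.

A monomial of degree $j$ in $\zeta$ is the inner product of $\tilde x^{\otimes j}$ with a tensor of norm at most one. Thus $p(\zeta)$ is a linear forecast in the features $(\tilde x^{\otimes j})_{j\le mD}$, with $R=2^{O(D)}$ and $M=\sqrt{mD+1}$.

By Theorem 1(b), $\ell(\pi(b),h)\le J(b,h)$. The expected loss of $p(\zeta)$ is therefore at most $\mathbb E\,J(\Psi(\theta,X),h)+O(1/D)$. Apply Theorem 2 with $D$ of order $1/\varepsilon$ and $N=2^{O(D)}$.

The iterates are combinations of the sampled feature vectors, whose inner products are $\sum_j\langle\tilde x,\tilde x'\rangle^j$. Hence the $N$ steps take $O(N^2(d+D))$ operations. □

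## 5 Solving the bilevel problem

We now determine when the exponential in Theorem 3 can be avoided. Recall that the solver *saturates* if $z_D$ is constant on some nondegenerate segment but not on the line containing it. By Lemma 1(ii), we may use $\pi$ in place of $z_D$ in this definition.

In *learning parity with noise* (LPN), a set $A\subseteq\{1,\dots,n\}$ must be recovered from independent examples $(a,\sigma)$. The vector $a$ is uniform on $\{\pm1\}^n$. The label $\sigma$ equals $\chi_A(a):=\prod_{i\in A}a_i$, flipped independently with a fixed rational probability $\nu\in(0,1/2)$. It is a standard cryptographic assumption that LPN has no polynomial-time algorithm. The algorithm of Blum, Kalai, and Wasserman (2003) takes time $2^{O(n/\log n)}$.

Call a distribution *$B$-realizable* if some affine forecast with $\|\theta\|\le B$ is an optimal scenario in every context. The *regret* of a learner is its expected cost minus $v^*$.

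**Theorem 4.** *Suppose Assumption 2 holds.*

*(a) The function $J(\cdot,h)$ is convex for every $h$ if and only if the solver does not saturate. In that case, (2) with affine forecasts and polyhedral $\Theta$ is a linear program. For every $B$, affine forecasts can then be matched within $\varepsilon$ in time $O(d/\varepsilon^2)$.*

*(b) If the solver saturates, there is a constant $B_0$ with the following property. Suppose a learner runs in time $\mathsf t(d,\varepsilon)$ and has regret at most $\varepsilon$ on every finitely supported $B_0$-realizable distribution. Then, for every fixed $\nu$ and all large $n$, LPN in dimension $n-4$ can be solved with probability $1-o(1)$ in time $\operatorname{poly}(n)\,\mathsf t(n^2,n^{-6})$.*

Under the LPN assumption, a saturating model thus admits no such learner running in time $\operatorname{poly}(d,1/\varepsilon)$. If LPN requires time $2^{n^{\Omega(1)}}$, the learner requires time $2^{(1/\varepsilon)^{\Omega(1)}}$ already for $d=\varepsilon^{-1/3}$. Theorem 3 is then optimal up to the power of $1/\varepsilon$ in the exponent.

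**Corollary 1.** *If Assumption 2 holds, $Z$ is bounded, and $z_D$ is not constant, then case (b) applies.*

*Proof.* Take a line on which $z_D$ is not constant. On it, $z_D$ is bounded and has finitely many affine pieces, so it is constant on a ray. □

Boundedness of $Z$ is among the hypotheses of Theorem 4 of Homem-de-Mello et al. (2024).

### 5.1 The case without saturation

*Proof of Theorem 4(a).* Suppose the solver does not saturate. Let $H$ be the linear subspace of directions $s$ such that $\pi(b'+\tau s)=\pi(b')$ for all $b'$ and all real $\tau$.

We claim that $s:=b-\pi(b)$ lies in $H$ for every $b$. Assume $s\neq0$. By Lemma 1(iii), $\pi$ is constant on a ray of the line $b+\mathbb Rs$, and hence on that whole line. Since $\pi$ is Lipschitz, it is bounded on every parallel line. Being piecewise affine, it is constant on a ray of each such line, and hence on the whole line. This proves the claim.

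Next we show that

$$J(b,h)=\min\{G(z,h):\ z\in Z,\ Tz-b\in H\}. \tag{8}$$

By the claim, $z_D(b)$ is feasible in (8). If $z$ is any feasible point, then $\pi(Tz)=\pi(b)$, so $z_D(Tz)=z_D(b)$. Theorem 1 now gives

$$J(b,h)=J(Tz,h)\le\ell(Tz,h)\le G(z,h).$$

This proves (8).

So $J(\cdot,h)$ is the value of a linear program as a function of its right-hand side. It is convex, and substituting (8) into (2) gives one linear program. By Lemma 1(i), $J(\cdot,h)$ is Lipschitz uniformly in $h$. The stochastic subgradient method, using dual solutions of (8), therefore needs $O(\varepsilon^{-2})$ steps of cost $O(d)$.

Conversely, suppose $z_D$ is constant on a segment and takes a different value at a point $h$ of the same line. Then $J(\cdot,h)$ is constant on the segment and, by uniqueness, strictly smaller at $h$. No convex function on a line behaves this way. □

### 5.2 The case with saturation

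The proof has two steps. First we embed binary classification in an arbitrary saturating model. Then we turn noisy parities into labels whose best classifier the solver can reproduce.

**Lemma 2.** *Suppose Assumption 2 holds and the solver saturates. There are $b_0,e\in\mathbb R^m$, $z_0\in Z$ and $c_0>0$ such that $z_D(b_0+\tau e)=z_0$ for $\tau\in[-1,0]$, and the following holds. For every $\alpha\in(0,1]$ there are finitely supported distributions $P_\beta$ of $h$, depending affinely on $\beta\in[-1,1]$, and a function $\rho:Z\to[0,1]$, such that:*

*(i) Under $P_\beta$, the decision $z_0$ is optimal if $\beta<0$, and $z_1:=z_D(b_0+\alpha e)$ is optimal if $\beta>0$.*

*(ii) Under $P_\beta$, every $z\in Z$ has regret at least $c_0\,\alpha\,|\beta|\,\big|\rho(z)-\mathbf 1_{\{\beta>0\}}\big|$.*

*Proof.* On a line that witnesses saturation, take a maximal nondegenerate interval on which $\pi$ is constant, and let $b_0$ be a finite endpoint. For a short enough vector $e$ pointing out of the interval,

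$$\pi(b_0+\tau e)=w_0+[\tau]_+v\qquad(|\tau|\le1),$$

with $v\ne0$. Shortening $e$ further, we may assume that $F$ is affine on the segment $I=[w_0,w_0+v]$. Set $z_0=z_D(b_0)$.

By Lemma 1(iii), $\pi$ fixes every point of $I$. Uniqueness at the two endpoints gives

$$F(w_0)<F(w_0+v)+\varphi(-v),\qquad F(w_0+v)<F(w_0)+\varphi(v).$$

Hence $\Delta:=\varphi(v)+\varphi(-v)>0$.

*A price in the relative interior of $U$.* The midpoint $\bar w$ of $I$ is the unique minimizer of the polyhedral function $F(w)+\varphi(\bar w-w)$. All its directional derivatives at $\bar w$ in nonzero directions are therefore positive. This means that $0\in\operatorname{int}(\partial F(\bar w)-U)$.

The relative interior of a sum of convex sets is the sum of their relative interiors (Rockafellar, 1970, Corollary 6.6.2). So there is some $\bar u\in\partial F(\bar w)\cap\operatorname{ri}U$. Since $F$ is affine on $I$, every point of $I$ minimizes $F(w)-\bar u^\top w$.

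*A distribution that creates a tie.* Choose $u^+\in\partial\varphi(v)$ and $u^-\in\partial\varphi(-v)$. Because $\bar u\in\operatorname{ri}U$, for some $\eta\in(0,1/2)$ we can write

$$\bar u=\eta u^-+\eta u^++(1-2\eta)\sum_i p_iu^i,$$

where the $u^i$ are vertices of $U$ and $p$ is a probability vector. The normal cone of $U$ at a vertex has nonempty interior. We can therefore choose $h^i$ so deep in that cone that

$$\varphi(h^i-w)=(u^i)^\top(h^i-w)\qquad\text{for all }w\in I.$$

None of these choices depends on $\alpha$, and all can be made rational.

Let $w_1=w_0+\alpha v$, and define

$$P_\beta:=\eta(1-\beta)\,\delta_{w_0}+\eta(1+\beta)\,\delta_{w_1}+(1-2\eta)\sum_ip_i\,\delta_{h^i}.$$

Write $\Phi_\beta(z)$ for the expected cost under $P_\beta$, and put $w=Tz$. Bound the recourse costs at $w_0$, $w_1$ and $h^i$ from below with the prices $u^-$, $u^+$ and $u^i$, respectively. This gives

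$$\Phi_0(z)\ge F(w)-\bar u^\top w+\text{constant},$$

with equality at $z_0$ and at $z_1$. Both decisions therefore minimize $\Phi_0$.

*Breaking the tie.* Define

$$\rho(z):=\frac{\varphi(\alpha v)+\varphi(w_0-w)-\varphi(w_1-w)}{\alpha\Delta}.$$

Subadditivity of $\varphi$ gives $0\le\rho\le1$. Also $\rho(z_0)=0$ and $\rho(z_1)=1$. By the definition of $P_\beta$,

$$\Phi_\beta(z)=\Phi_0(z)-\eta\Delta\alpha\beta\,\rho(z)+\eta\beta\,\varphi(\alpha v).$$

Both claims follow, with $c_0=\eta\Delta$. □

For a secret set $A$, write $S(a):=\sum_{i\in A}a_i$ and $\lambda:=1-2\nu$.

**Lemma 3.** *Suppose $k=|A|$ is known and is a positive multiple of $4$, and $n$ is large. From one LPN example we can efficiently generate a pair $(a,\sigma)$, with $a$ uniform and $\sigma\in\{\pm1\}$, such that $\beta(a):=\mathbb E[\sigma\mid a]$ depends only on $S(a)^2$ and*

$$\beta(a)=\frac{8\lambda}{3n^2}\quad\text{if }S(a)=0,\qquad\qquad \beta(a)\le-\frac{8\lambda}{3n^2}\quad\text{otherwise}.$$

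*Proof.* Consider the following operation on an example. Choose $i\in\{1,\dots,n\}$ uniformly, multiply the label by $a_i$, and then replace $a_i$ by a new random sign.

The vector stays uniform, and the conditional mean of the label is transformed linearly. A term $\chi_E$ becomes $\frac1n\sum_{i\in E}\chi_{E\setminus\{i\}}$. Applied twice to an LPN example, the operation therefore gives the conditional mean

$$\frac\lambda{n^2}\sum_{i,j\in A,\ i\ne j}\chi_A(a)\,a_ia_j=\lambda\chi_A(a)\,\frac{S^2-k}{n^2}.$$

Now output one of the following, each with probability $1/3$:

1. the original example;
2. the twice-transformed example, with its label negated;
3. a uniform vector with an independent label of mean $-\lambda\big(1+(k-8)/n^2\big)$, which lies in $[-1,1]$ for large $n$.

The result has

$$\beta(a)=\frac\lambda3\left[\chi_A(a)\Big(1+\frac{k-S^2}{n^2}\Big)-1-\frac{k-8}{n^2}\right].$$

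Since $4$ divides $k$, the sum $S$ is even, and $\chi_A(a)=1$ exactly when $4$ divides $S$. So $\beta$ depends only on $S^2$.

If $\chi_A(a)=1$, the bracket equals $(8-S^2)/n^2$, and either $S=0$ or $S^2\ge16$. If $\chi_A(a)=-1$, the first term in the bracket is nonpositive because $|S|\le n$. The bracket is then at most $-1+4/n^2\le-8/n^2$. □

*Proof of Theorem 4(b).* Take an LPN instance of dimension $n-4$ and append four random coordinates. Multiplying the label by one, two, three or four of them adds those coordinates to the secret. One of these choices makes its size $k$ a positive multiple of $4$.

We try all four choices and all possible $k$, stopping the learner at its time limit. Each resulting candidate is tested on $O(n)$ new examples. The true parity agrees with a label with probability $1-\nu$, and every other parity with probability $1/2$. It thus suffices to recover $A$ under the hypotheses of Lemma 3.

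*The instance.* Apply Lemma 2 with $\alpha=4/n^2$. Generate $(a,\sigma)$ by Lemma 3, draw $h$ from $P_\sigma$, and take as context

$$X:=aa^\top/n\in\mathbb R^{n^2},\qquad\|X\|=1.$$

The number $S^2=n\sum_{i,j\in A}X_{ij}$ is a linear function of $X$. Since $P_\beta$ is affine in $\beta$, the conditional distribution of $h$ given $X$ is $P_{\beta(a)}$.

*The instance is realizable.* Consider the affine forecast

$$b(X):=b_0+\frac{4-S^2}{n^2}\,e=b_0+\alpha e-\frac en\sum_{i,j\in A}X_{ij}.$$

Its norm is at most $B_0:=\|b_0\|+2\|e\|$. If $S=0$, it equals $b_0+\alpha e$, and the solver returns $z_1$. Otherwise $4\le S^2\le n^2$, the coefficient of $e$ lies in $[-1,0]$, and the solver returns $z_0$. By Lemmas 2(i) and 3, this forecast is an optimal scenario in every context.

*Recovering the secret.* Run the learner with $\varepsilon=n^{-6}$, and let $z$ be its decision at a new context generated from $a$. By Lemmas 2(ii) and 3,

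$$\mathbb E\,\big|\rho(z)-\mathbf 1_{\{S=0\}}\big|\le\frac{n^{-6}}{c_0\cdot\frac4{n^2}\cdot\frac{8\lambda}{3n^2}}=O(n^{-2}). \tag{9}$$

The expectation includes the training sample and the learner's randomness.

Let $i\ne j$. If either index lies outside $A$, then $\mathbb E[\mathbf 1_{\{S=0\}}a_ia_j]=0$. If both lie in $A$, symmetry gives $0=\mathbb E[S^2\mid S=0]=k+k(k-1)\,\mathbb E[a_ia_j\mid S=0]$. Since $\Pr(S=0)=2^{-k}\binom k{k/2}\ge(2k)^{-1/2}$, we obtain

$$\mathbb E\big[\mathbf 1_{\{S=0\}}a_ia_j\big]=-\frac{\Pr(S=0)}{k-1}\le-\frac12n^{-3/2}.$$

By (9), replacing the indicator by $\rho(z)$ changes these expectations by $O(n^{-2})$.

Repeat the experiment $n^4$ times independently, and average $\rho(z)a_ia_j$ for each pair. By Hoeffding's inequality, all averages are within $n^{-3/2}/8$ of their means, except with probability at most $2n^2e^{-n/128}$. For large $n$, the pairs with average below $-n^{-3/2}/4$ are then exactly the pairs contained in $A$. This recovers $A$.

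Generating the samples and evaluating $\rho$ take polynomial time, because the model is fixed and its data are rational. □

## 6 Conclusions

With complete recourse and randomness confined to a freely forecast right-hand side, pointwise forecasts attain the optimal value for any number of stages. In the convex case, the canonical optimal forecast minimizes a convex loss whose subgradients come from the shadow prices of deterministic problems.

Learning under the weaker assumption that *some* optimal scenario is affine is a different task. For two-stage linear models with unique solver output, and under the LPN assumption, it can be done in polynomial time for every norm bound exactly when the realized cost is already convex in the forecast.

We have not determined the power of $1/\varepsilon$ in the exponent for saturating models. The dichotomy does not cover nonlinear first stages or forecasts restricted to some of the rows. For restricted forecasts, (4) remains an upper bound on the cost, but its minimum need not equal the optimal value.
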